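\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,adjustbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}

\title{Extrapolation Cannot Accelerate Stochastic Nonnegative Factorization: Tight Minibatch Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often a stochastic first-order method must load a minibatch in order to descend to an $\eps$-stationary point of a rank-one nonnegative factorization. For a real data matrix split into $n$ minibatches of bounded spectral norm, with $n$ between a constant and a constant multiple of $\eps^{-2}$, the answer is $\Theta(\sqrt n\,\eps^{-2})$. Variance reduction without extrapolation attains this bound. The lower bound holds in polynomial dimension for every randomized method, whatever kernel, extrapolation rule or gradient estimator it uses, even if polynomially many inner steps on a loaded minibatch are free. Without the sign constraints, $\tilde O(n\eps^{-1/2})$ loads suffice. We also prove the tight bound $\Omega(\sqrt nL\Delta\eps^{-2})$ for sums of $L$-smooth quadratics on the nonnegative orthant.
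\end{abstract}

\section{Introduction}
We study the oracle complexity of the nonconvex nonsmooth finite sum
\begin{equation}\label{general}
\min_x\ \Phi(x):=\frac1n\sum_{i=1}^nf_i(x)+h(x),
\end{equation}
and above all of its special case
\begin{equation}\label{nf}
\min_{u,v}\ \Phi(u,v):=\frac12\|M-uv^T\|_F^2+I_{u\ge0}+I_{v\ge0},\qquad M=\frac1{\sqrt n}[X_1,\dots,X_n].
\end{equation}
Here $I$ denotes an indicator function and the real matrices $X_i$ are minibatches of columns. The components are $f_i=\frac12\|X_i-\sqrt n\,uv_i^T\|_F^2$, where $v=(v_1,\dots,v_n)$. Problem \eqref{nf} is rank-one nonnegative factorization \cite{GG}. It is the subproblem for one rank-one term in nonnegative matrix factorization (NMF), where $M$ is a signed residual, and it contains nonnegative principal component analysis (PCA).

\textbf{Stochastic methods with extrapolation.} Wang, Liu, Cui and Han \cite{WLCH} combine Bregman steps, variance reduction and extrapolation in their BPSGE method. They prove an $O(\eps^{-2})$ iteration bound for bounded iterates and observe that extrapolation helps on factorization problems. The same exponent is available without extrapolation: the SARAH estimator \cite{SARAH} gives $O(n+\sqrt n\eps^{-2})$ component gradients \cite{SPIDER,Pham,XJY}, and there is a Bregman counterpart \cite{JZhang}. There is good reason to hope for more. For $h=0$, momentum gives $\tilde O(\eps^{-7/4})$ or $\tilde O(\eps^{-5/3})$ full gradients when the second or third derivative is Lipschitz \cite{Guilty,LiLin}, and the smooth part of \eqref{nf} is a quartic polynomial. Under bound constraints, $\tilde O(\eps^{-7/4})$ is known for a relaxed notion of stationarity \cite{XW}.

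\textbf{Lower bounds.} For one function, the exponents $2$, $7/4$ and $5/3$ are optimal in their classes \cite{CDHS,DZhou,HZhang}. The preprint \cite{Barrier} gives an $\eps^{-2}$ barrier for deterministic methods on general constrained problems with higher-order smoothness. For finite sums, $\Omega(\sqrt n\eps^{-2})$ was proved under average smoothness \cite{SPIDER,ZG}, and recently under individual smoothness by Peng, Tang and Jia \cite{PTJ}. Its online analogue is $\Omega(\eps^{-3})$ \cite{Arj}. With a Lipschitz Hessian, the finite-sum bound of \cite{QZhou} is $\Omega(n+\min\{\sqrt n\eps^{-2},n\eps^{-3/2}\})$. These bounds use objectives whose nonlinearity is designed for the proof. For specific matrix problems there are query lower bounds for PCA \cite{SER}, and NP-hardness results for globally optimal factorizations \cite{GG,Van}. Table~\ref{tab} lists the closest results.

\begin{table}[t]
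\centering
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{c|c|c|c|c}\hline
Reference&Smooth part&Constraints&Counted&Lower bound\\\hline
\cite{CDHS}&general, $n=1$&none&gradients&$\eps^{-2}$\\
\cite{Barrier}&higher-order smooth, $n=1$&yes&calls (deterministic)&$\eps^{-2}$\\
\cite{PTJ}&general finite sum&none&component gradients&$\sqrt n\eps^{-2}$\\
\cite{QZhou}&finite sum, Lipschitz Hessian&none&component gradients&$\min\{\sqrt n\eps^{-2},n\eps^{-3/2}\}$\\\hline
Theorem \ref{thm:qp}&quadratic finite sum&$x\ge0$&minibatch visits&$\sqrt n\eps^{-2}$\\
Theorem \ref{thm:nf}&factorization \eqref{nf}&$u,v\ge0$&minibatch visits&$\sqrt n\eps^{-2}$\\\hline
\end{tabular}
\end{adjustbox}
\caption{Lower bounds for reaching an $\eps$-stationary point, omitting additive terms $n$. One visit may contain polynomially many component gradients.}\label{tab}
\end{table}

These results leave open whether extrapolation, or any other device, can improve on variance reduction for the factorization objective itself. We show that it cannot.
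\begin{itemize}
\item Descending to an $\eps$-stationary point of \eqref{nf} takes $\Theta(\sqrt n\eps^{-2})$ minibatch visits when $n_0\le n\le c\eps^{-2}$ (Theorem~\ref{thm:nf}). At the lower end of this range, the exponent $2$ of \cite{WLCH} is optimal. At the upper end the complexity is $\Theta(\eps^{-3})$.
\item For problem \eqref{general} with quadratic components and $h=I_{x\ge0}$, we prove the tight bound $\Omega(\sqrt nL\Delta\eps^{-2})$ (Theorem~\ref{thm:qp}). Thus no bound on higher derivatives can improve the finite-sum rate.
\item Both bounds charge only for switching minibatches. They therefore also cover methods that run inner solvers, Lanczos iterations or many alternating updates on each minibatch.
\end{itemize}

The proofs hide a chain of sparse vectors in Gaussian noise. We use Gaussian conditioning as in \cite{Bolt,SER}, with a noise level guided by the message passing threshold for planted submatrices \cite{DM,HWX}. Spreading a weak signal over all components is also the idea of \cite{PTJ}. A single chain yields only $\Omega(\eps^{-2})$ for \eqref{nf}, because the factor $u$ has bounded norm. The main new construction makes the factor pass through about $\sqrt n$ chains in succession, reusing its norm in each one.

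Section~\ref{sec:pre} fixes the model. Section~\ref{sec:alg} gives the upper bound, Section~\ref{sec:low} the lower bounds, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $x_+,x_-$ for the positive and negative parts of a vector. The notation $0\le x\perp y\ge0$ means $x,y\ge0$ and $\ip xy=0$.

\begin{definition}[$\eps$-stationary point]
A point $x$ is $\eps$-stationary if $\operatorname{dist}(0,\partial\Phi(x))\le\eps$. For $\Phi=f+I_{x\ge0}$, this means that $0\le x\perp\nabla f(x)-g\ge0$ for some $g$ with $\|g\|\le\eps$.
\end{definition}

In \eqref{nf} the origin is stationary. Moreover, for any unit $u\ge0$, the pair $(tu,(M^Tu)_+/t)$ has residual $O(1/t)$. We therefore fix the scale of $u$. We also ask that a method not finish noticeably above its starting value.

\begin{definition}[$\eps$-solution]\label{def:sol}
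Given a unit starting vector $u_0\ge0$, an $\eps$-solution of \eqref{nf} is an $\eps$-stationary pair $(u,v)$ such that
\[
\tfrac12\le\|u\|\le2,\qquad \Phi(u,v)\le\min_{v'}\Phi(u_0,v')+\eps .
\]
\end{definition}

\begin{definition}[Minibatch method]\label{def:method}
A method with inner budget $J$ proceeds in \emph{visits}. In a visit it chooses an index $i$ and obtains up to $J$ products of $X_i$ or $X_i^T$ with adaptively chosen real vectors. For problem \eqref{general} it obtains instead $f_i$ and $\nabla f_i$ at up to $J$ adaptively chosen points. Randomness, memory and all other computation are unrestricted.
\end{definition}

A gradient of $f_i$ in \eqref{nf} costs two products. Bregman proximal steps with a given kernel are free. Hence the model contains BPSGE with any extrapolation parameters and any estimator built from the $\nabla f_i$.

\section{Algorithm}\label{sec:alg}
\begin{assumption}\label{ass}
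$\|X_i\|\le1$ for every $i$. In particular, $\|M\|\le1$.
\end{assumption}
Let $\mathcal S=\{u\ge0:\|u\|=1\}$. For $u\in\mathcal S$ the best second factor is $v=(M^Tu)_+$, and
\[
\min_v\Phi(u,v)=\tfrac12\|M\|_F^2+\Psi(u),\qquad \Psi=\frac1n\sum_i\Psi_i,\quad \Psi_i(u)=-\tfrac12\|(X_i^Tu)_+\|^2 .
\]
Each $\Psi_i$ is concave, with $1$-Lipschitz gradient $-X_i(X_i^Tu)_+$. Algorithm~\ref{alg} is proximal SARAH \cite{SARAH,Pham,XJY} applied to $\Psi$, with a safeguard for descent. Its analysis is standard, and we include it to show that the lower bound is attained.

\begin{algorithm}[ht]
\caption{Proximal SARAH for \eqref{nf}, without extrapolation}\label{alg}
\textbf{Input:} $u_0\in\mathcal S$ and $\eps$. Set $p=\lceil\sqrt n\rceil$ and $y_0=u_0$.\\
\textbf{Update:} Repeat for $\lceil10^3/(p\eps^2)\rceil$ epochs:
\begin{algorithmic}[1]
\STATE Compute $g_0=\nabla\Psi(y_0)$.
\FOR{$l=0,\dots,p-1$}
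\STATE Choose $y_{l+1}\in\operatorname{argmin}_{y\in\mathcal S}\ \ip{g_l}{y-y_l}+\|y-y_l\|^2$.
\STATE Let $g_{l+1}-g_l$ be the mean of $\nabla\Psi_i(y_{l+1})-\nabla\Psi_i(y_l)$ over $4p$ independent uniform indices.
\ENDFOR
\STATE If $\Psi(y_p)\le\Psi(y_0)$, replace $y_0$ by $y_p$.
\end{algorithmic}
\textbf{Output:} $u$ drawn uniformly from all computed points $y_{l+1}$, and $v=(M^Tu)_+$.
\end{algorithm}

\begin{proposition}\label{prop:up}
Suppose Assumption~\ref{ass} holds and $n\le\eps^{-2}$. Algorithm~\ref{alg} makes $O(\sqrt n\eps^{-2})$ visits with inner budget $4$, and returns an $\eps$-solution with probability at least $0.9$.
\end{proposition}

\section{Complexity Analysis}\label{sec:low}
This section constructs the hard instances. The proofs are in the appendix.

We use a small absolute constant $a>0$. In the lemmas and their proofs, $\lesssim$ and $O(\cdot)$ hide numerical constants that do not depend on $a$ or on any later choice. We take $a$ small enough in terms of these finitely many constants. Next we fix $\kappa\le a$, with $1/\kappa$ an integer, small enough for Lemma~\ref{lem:good}. Finally, $C_0$ is a large constant depending on $a$ and $\kappa$. Put
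\[
\gamma=a\kappa^2/200,\qquad\lambda=\gamma/\sqrt n,\qquad n_0=1/\kappa .
\]

\subsection{A Hidden Chain}
There are layers $t=0,\dots,N$, each a copy of $\R^m$, where $k=\kappa m$ is an integer. Define
\[
e=\mathbf 1/\sqrt k,\qquad\dn z=\max\{\|z\|,\|z\|_1/\sqrt k\},
\]
and let $\|\cdot\|_*\le\|\cdot\|$ be the dual norm of $\dn\cdot$. Let $S_0=\{1,\dots,k\}$. For $t\ge1$, let $S_t$ contain each coordinate independently with probability $\kappa$. Set $s_t=\mathbf 1_{S_t}/\sqrt k$, so that $0\le s_t\le e$ and $\ip e{s_t}=\|s_t\|^2$. The \emph{links} and \emph{loops} are
\[
B_{i,t}=s_{t+1}s_t^T+\sqrt n\,Z_{i,t}\quad(1\le i\le n,\ 0\le t<N),\qquad B_t^\circ=s_ts_t^T+Z_t^\circ\quad(0\le t\le N).
\]
The $m\times m$ matrices $Z_{i,t},Z_t^\circ$ have independent $\mathcal N(0,49/m)$ entries, and all sets and matrices are independent. The average link is $B_t=s_{t+1}s_t^T+Z_t$, where $Z_t=n^{-1/2}\sum_iZ_{i,t}$ has the same law as $Z_{i,t}$. Let
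\[
P_t=I+ee^T-B_t^\circ-(B_t^\circ)^T,\qquad\chi_t=\min\{z^TP_tz:z\ge0,\ \|z\|=1\}.
\]

\begin{lemma}\label{lem:good}
Let $m\ge C_0(N+n)^4$. There is a deterministic number $\chi$ such that, with probability at least $0.99$, the following hold for all $i$ and $t$.
\begin{itemize}
\item $|\|s_t\|^2-1|\le a$.
\item Each $Z\in\{Z_{i,t},Z_t,Z_t^\circ\}$ satisfies $\|Z\|\le21$ and $|y^TZz|\le a\dn y\dn z$ for all $y,z$.
\item $|\chi_t-\chi|\le a\lambda$.
\end{itemize}
\end{lemma}
We call such a chain \emph{good}. The noise has little effect on vectors of small $\diamond$-norm. It nevertheless makes each layer cost a constant fraction of a pass through the data.

\begin{lemma}\label{lem:hide}
Let $n\ge n_0$ and $m\ge C_0(Q+N+n)^4$. Suppose a randomized method computes at most $Q$ adaptive products with links, loops and their transposes. Suppose these are grouped into fewer than $N\lfloor\kappa n\rfloor$ successive visits, and all links used in one visit have the same index $i$. Then, with probability at least $0.9$, its output $z\in\R^m$ satisfies $\ip{s_N}z\le3\sqrt\kappa\|z\|$.
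\end{lemma}

\subsection{Quadratic Finite Sums}
The next lemma shows that stationarity propagates correlation with $s_t$ from each layer to the next. It applies to any run of consecutive layers, which we label $0,\dots,\ell$.

\begin{lemma}\label{lem:relay}
Suppose the chain is good and $\xi\in[\frac13,\frac23]$. Let $z_0,\dots,z_\ell\ge0$ satisfy $\dn{z_0}\le2$ and $\ip{s_0}{z_0}\ge\frac12$, and put $\rho=\max\{1,\max_t\dn{z_t}\}$. Suppose that for $1\le t\le\ell$ and $y\in\{0,s_t/\|s_t\|^2\}$,
\begin{equation}\label{vi}
\big\langle\xi z_t+16(\ip e{z_t}-1)e-B_{t-1}z_{t-1}-B_t^Tz_{t+1},\ y-z_t\big\rangle\ge-a\rho\|y-z_t\|,
\end{equation}
where the term $B_t^Tz_{t+1}$ is omitted for $t=\ell$. Then $\rho\le8$, and $\ip{s_t}{z_t}\ge\frac12$ for every $t$.
\end{lemma}

\begin{theorem}\label{thm:qp}
There is an absolute constant $c>0$ with the following property. Let $L,\Delta,\eps>0$, $J\ge1$ and $n_0\le n\le c(L\Delta/\eps^2)^2$. Consider any method with inner budget $J$ that makes at most $c\sqrt nL\Delta/\eps^2$ visits. There is an instance of \eqref{general}, of dimension polynomial in $JL\Delta/\eps^2$, with quadratic $f_i$ and
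\[
\|\nabla^2f_i\|\le L,\qquad h=I_{x\ge0},\qquad\Phi(0)-\inf\Phi\le\Delta,
\]
on which the method returns an $\eps$-stationary point with probability less than $1/8$.
\end{theorem}

This matches the upper bound of \cite{Pham,XJY}. In the terminology of \cite{WLCH}, these $f_i$ are $(L,L)$-smooth adaptable to every $1$-strongly convex kernel on the whole space.

\subsection{Nonnegative Factorization}
We first explain the construction informally. After the components are normalized, a link has strength of order $\lambda$. A layer of norm $\omega$ affects $\eps$-stationarity only if $\lambda\omega$ is at least of order $\eps$. A unit vector has room for about $\lambda^2/\eps^2$ such layers, and crossing them costs only about $\eps^{-2}$ visits.

We therefore use $\lfloor\sqrt n\rfloor$ chains at successively better objective levels. Each is controlled by one layer, its \emph{hub}, and can carry appreciable mass only when its hub does. The matrix $P_t$ heavily penalizes a hub that is not aligned with $s_t$, which prevents a method from skipping ahead. The last part of the following lemma shows that even a weak force in the direction $s_t$ activates a hub whose level is better than the current one.

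\begin{lemma}\label{lem:hub}
Suppose the chain is good. Then $|\chi_t|\lesssim a$. Moreover, there is a numerical constant $b>0$, independent of $a$, such that whenever $|D|\le b$ and
\[
0\le z\perp(P_t-\chi_tI+DI)z-F\ge0,
\]
the following statements hold.
\begin{itemize}
\item[(i)] $|\ip{s_t}z-\|z\||+|\ip ez-\|z\||\lesssim(a+|D|)\|z\|+\|F\|$.
\item[(ii)] $|D|\,\|z\|\lesssim\|F\|$.
\item[(iii)] If $\|F-\vartheta s_t\|_*\le b\vartheta$ for some $\vartheta>0$, then $D>0$.
\end{itemize}
\end{lemma}

Let $w\ge2$ be an integer and set
\[
K=\lfloor\sqrt n\rfloor,\qquad N=Kw,\qquad\omega=\gamma/\sqrt w,\qquad\eta=a\lambda\gamma\omega=a\gamma^3/\sqrt{nw}.
\]
Write $u=(z_0,\dots,z_N)$. The hubs are $h_j=z_{jw}$ for $0\le j\le K$. For $j<K$, the \emph{relays} of hub $j$ are $x_j=(z_t)_{jw<t<(j+1)w}$. Define a symmetric matrix $H_{i,j}$ and matrices $C_{i,j},T$ by
\begin{align*}
x_j^TH_{i,j}x_j&=\sum_t\big(\tfrac12\|z_t\|^2+16\ip e{z_t}^2\big)-2\sum_tz_{t+1}^TB_{i,t}z_t,\\
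x_j^TC_{i,j}h_j&=\omega\Big(16\ip e{h_j}\sum_t\ip e{z_t}+z_{jw+1}^TB_{i,jw}h_j\Big),\\
Th_j&=2\omega\ip e{h_j}\,(e,\dots,e)\in(\R^m)^{w-1}.
\end{align*}
The sums run over the relays of hub $j$, or over consecutive pairs of them. Define the symmetric matrix $A_i$ and the matrix $R$ by
\begin{align*}
u^TA_iu={}&\sum_{j=0}^Kh_j^T\big((j\lambda+\chi)I-P_{jw}\big)h_j\\
&+\lambda\sum_{j=0}^{K-1}\Big(x_j^T(jI-H_{i,j})x_j+2x_j^TC_{i,j}h_j+2\gamma h_{j+1}^TB_{i,(j+1)w-1}z_{(j+1)w-1}\Big),\\
Ru={}&(x_j-Th_j)_{0\le j<K}.
\end{align*}
Let $A,H_j,C_j$ be the averages over $i$, and let $u_0=(s_0,0,\dots,0)$.

\begin{lemma}\label{lem:land}
Suppose the chain is good. Let $\|u\|=1$, $\|g\|\le\eta$ and $\Lambda\ge u_0^TAu_0-3\eta$. If
\begin{equation}\label{eig}
0\le u\perp\Lambda u-Au+R^T(Ru)_+-g\ge0,
\end{equation}
then $\ip{s_N}{z_N}\ge\frac12$.
\end{lemma}

The sign constraint on the second factor $v$ supplies the term $R^T(Ru)_+$, which ties the relays to their hubs. This gives the main result.

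\begin{theorem}\label{thm:nf}
There are absolute constants $c,n_0>0$ with the following property. Let $\eps>0$, $J\ge1$ and $n_0\le n\le c\eps^{-2}$. Consider any method with inner budget $J$ that makes at most $c\sqrt n\,\eps^{-2}$ visits. There is an instance $(X_1,\dots,X_n,u_0)$ of \eqref{nf}, satisfying Assumption~\ref{ass} and of dimensions polynomial in $J/\eps$, on which the method returns an $\eps$-solution with probability less than $1/8$.

Consequently, for each $J\ge4$ the worst-case number of visits, over all dimensions, is $\Theta(\sqrt n\,\eps^{-2})$, with constants independent of $J$.
\end{theorem}

\begin{remark}
The sign constraints are responsible for this cost. Without them, a Krylov method for $MM^T$ with a random start finds an approximate top eigenvector of residual $\eps$ in $O(\eps^{-1/2}\log(d/\eps))$ passes, where $d$ is the number of rows. This follows from the usual Chebyshev argument \cite{KW}. The resulting $\tilde O(n\eps^{-1/2})$ visits are polynomially fewer than $\sqrt n\eps^{-2}$ throughout the range of Theorem~\ref{thm:nf}.
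\end{remark}

\section{Conclusion}\label{sec:con}
Rank-one nonnegative factorization has minibatch complexity $\Theta(\sqrt n\eps^{-2})$, the same as a general smooth nonconvex finite sum. Extrapolation, kernels and inner solvers can improve only the constant in this worst-case bound. The result concerns data of both signs, normalized in the spectral norm. Signs are essential at rank one, since the Perron--Frobenius theorem makes the constraints redundant for $M\ge0$. We do not determine the complexity for nonnegative data at higher rank, or under a Frobenius normalization. A proof that extrapolation improves the rate for factorization must use additional structure of this kind.

\appendix
\section{Mathematical Proofs}

\subsection{Proof of Proposition \ref{prop:up}}
\begin{proof}
Within an epoch, put $\delta_l=y_{l+1}-y_l$ and $r_l=g_l-\nabla\Psi(y_l)$. The update gives $\ip{g_l}{\delta_l}\le-\|\delta_l\|^2$. By concavity,
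\begin{equation}\label{desc}
\Psi(y_{l+1})\le\Psi(y_l)-\tfrac12\|\delta_l\|^2+\tfrac12\|r_l\|^2 .
\end{equation}
The errors form a martingale with $r_0=0$, so $\E\|r_l\|^2\le\frac1{4p}\sum_{l'<l}\E\|\delta_{l'}\|^2$. Summing over all $I\ge10^3\eps^{-2}$ steps gives $\sum\E\|r_l\|^2\le\frac14\sum\E\|\delta_l\|^2$. Each epoch starts no higher than the previous one ended, and $-\frac12\le\Psi\le0$ on $\mathcal S$. Thus \eqref{desc} yields
\[
\sum\E\|\delta_l\|^2\le\tfrac43,\qquad\sum\E\|r_l\|^2\le\tfrac13 .
\]

Let $u=y_{l+1}$ be the output. The KKT conditions of the update give a scalar $\sigma$ and a vector $\zeta$, with $\|\zeta\|\le\|r_l\|+3\|\delta_l\|$, such that $0\le u\perp\nabla\Psi(u)+\sigma u-\zeta\ge0$. Since $\nabla\Psi(u)=-Mv$ and $\ip{Mv}u=\|v\|^2$, we have $\sigma=\|v\|^2+\ip\zeta u$. The $u$-gradient in \eqref{nf} is $\|v\|^2u-Mv$, and $v$ is exactly optimal. Therefore
\[
\operatorname{dist}(0,\partial\Phi(u,v))\le\|\zeta-\ip\zeta uu\|\le\|\zeta\|,\qquad\E\|\zeta\|^2\le25/I\le\eps^2/40 .
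\]
By the safeguard and \eqref{desc}, $\Psi(u)-\Psi(u_0)$ is at most half the sum of $\|r_l\|^2$ over the epoch of the output. This nonnegative bound has expectation at most $p/(6I)\le\eps/3000$, because $p\le2/\eps$. Markov's inequality gives the success probability. There are $O(1/(p\eps^2))$ epochs, each with $O(n)$ visits.
\end{proof}

\subsection{Proof of Lemma \ref{lem:good}}
\begin{proof}
Let $G$ be a standard Gaussian $m\times m$ matrix. We use three standard facts \cite{Ver}. A $1$-Lipschitz function of $G$ exceeds its mean by $r$ with probability at most $\exp(-r^2/2)$. Next, $\E\|G\|\le2\sqrt m$. Finally, for a subset $\mathcal K$ of the Euclidean unit ball, $\E\sup_{y,z\in\mathcal K}y^TGz$ is at most a numerical constant times the Gaussian width of $\mathcal K$ (Chevet's inequality).

The unit ball of $\dn\cdot$ has Gaussian width $O(\sqrt{k\log(2m/k)})$ \cite{PV}. Hence $Z=7G/\sqrt m$ satisfies $\|Z\|\le21$ and
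\[
|y^TZz|\lesssim\sqrt{\kappa\log(2/\kappa)}\,\dn y\dn z\quad\text{for all }y,z,
\]
except with probability $\exp(-m/2)+\exp(-k)$. This gives the second statement for small $\kappa$.

By Hoeffding's inequality, $||S_t|-k|\le m^{2/3}$ except with probability $2\exp(-2m^{1/3})$. This gives the first statement. On this event, add or delete at most $m^{2/3}$ elements, by a fixed rule, to turn $S_t$ into a set of size $k$. This changes $P_t$ in norm, and hence $\chi_t$, by $O(\kappa^{-1/2}m^{-1/6})$. For a fixed set of size $k$, the minimum defining $\chi_t$ is a $14/\sqrt m$-Lipschitz function of $G$. By permutation invariance, its mean $\chi$ does not depend on the set. It lies within $m^{-1/6}$ of $\chi$ except with probability $2\exp(-m^{2/3}/392)$. Since $m\ge C_0(N+n)^4$, the total error is at most $a\lambda$, and a union bound finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hide}}
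\begin{proof}
Fix the internal randomness. Append one more visit in which the method multiplies $B_N^\circ$ by its output. There are now at most $Q'=Q+1$ products and $N\tau$ visits, where $\tau=\lfloor\kappa n\rfloor\ge1$. By linearity we may assume that the vectors submitted to any one matrix on any one side are orthonormal, and that redundant products are skipped.

\emph{Step 1: fresh noise.} Product $l$ has the form $(s_{t'}s_t^T+\sigma_lG)q_l$, with $G$ standard Gaussian. Here $\sigma_l^2=49/m$ for a loop and $\sigma_l^2=49n/m$ for a link. Call $t$ the \emph{source} of the product and $t'$ its \emph{target}. Let $\Pi$ project onto the orthogonal complement of the vectors previously submitted to the other side of this matrix, and let $\Pi'$ be the analogous projector for the same side.

The $(I-\Pi)$-part of the answer is determined by earlier answers. Given all the $s_t$ and the earlier answers, the unexplored part $\Pi G\Pi'$ of each matrix is standard Gaussian on its subspaces, independently across matrices. This follows by induction, since orthogonal projections of a Gaussian matrix are independent. So the $\Pi$-part of the answer has the conditional law of $\Pi Y_l$, where
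\[
Y_l=\alpha_ls_{t'}+\sigma_lg_l,\qquad\alpha_l=\ip{s_t}{q_l},
\]
and the $g_l$ are independent standard Gaussian vectors. It therefore suffices to prove the lemma for a method that receives the $Y_l$.

\emph{Step 2: rounding.} Replace $\alpha_l$ by $\hat\alpha_l$, obtained by clipping to $[-2,2]$ and rounding toward zero to a multiple of $1/m$. With probability at least $0.99$, all $\|s_t\|^2\le2$. For such $s_t$, the chain rule bounds the Kullback--Leibler divergence between the two laws of the answers by $Q'/(49m)$. By Pinsker's inequality their total variation distance is at most $0.01$. From now on we use the rounded answers.

\emph{Step 3: low exposure implies low overlap.} Let $E_{t,l}$ be the span of those of $q_1,\dots,q_l$ that have source $t$. Define the \emph{exposure}
\[
\mathcal X_{t,l}=\sum_{l'\le l\text{ with target }t}\frac{\hat\alpha_{l'}^2}{k\sigma_{l'}^2}.
\]
We claim that, with probability at least $0.99$, for all $t\ge1$ and all $l$,
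\begin{equation}\label{expo}
\mathcal X_{t,l-1}\le1\quad\Longrightarrow\quad\|\operatorname{Proj}_{E_{t,l}}s_t\|^2\le9\kappa .
\end{equation}
A \emph{record} lists the targets, noise levels and values $\hat\alpha$ of the first $l-1$ products. There are at most $(2(N+1)(4m+1))^{Q'}$ records of each length. Fix $t$, $l$ and a record with $\mathcal X_{t,l-1}\le1$. Generate $Y_1,\dots,Y_{l-1}$ from this record, using the same $s_{t'}$ and $g_{l'}$ as above, and feed them to the method regardless of what it asks. This defines a subspace $E_{t,l}$ that is a function of $Y=(Y_1,\dots,Y_{l-1})$. It equals the true subspace whenever the record is the true one.

For the fixed record the observations are nonadaptive. Hence, given $Y$, the events $\{r\in S_t\}$ are independent, with probabilities
\[
p_r=\frac{\kappa\mathcal L_r}{1-\kappa+\kappa\mathcal L_r},
\]
where $\mathcal L_r$ is the Gaussian likelihood ratio of coordinate $r$. The $p_r$ are independent and identically distributed, and $\E[\mathcal L_r\mid r\in S_t]=\exp(\mathcal X_{t,l-1})$. Thus
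\[
\E p_r^2=\kappa\,\E[p_r\mid r\in S_t]\le\frac{\kappa^2\exp(1)}{1-\kappa}\le3\kappa^2 .
\]
By Hoeffding's inequality, $\|p\|\le2\kappa\sqrt m$ except with probability $\exp(-2\kappa^4m)$.

Given $Y$, take a $\frac12$-net of the unit sphere of $E_{t,l}$ with at most $5^{Q'}$ points. For each point $q$, Hoeffding's inequality gives $\ip q{\mathbf 1_{S_t}-p}\le\kappa\sqrt m/2$ except with probability $\exp(-\kappa^2m/2)$. Outside these events,
\[
\|\operatorname{Proj}_{E_{t,l}}s_t\|\le(2\kappa\sqrt m+\kappa\sqrt m)/\sqrt k=3\sqrt\kappa .
\]
A union bound over $t$, $l$ and the records proves \eqref{expo}, because $m\ge C_0(Q+N+n)^4$.

\emph{Step 4: induction.} Assume \eqref{expo} and that all $\|s_t\|^2\le2$. We show by induction on $l$ that, for every $t$ such that product $l$ lies in one of the first $t\tau$ visits,
\[
\|\operatorname{Proj}_{E_{t,l}}s_t\|^2\le9\kappa\quad\text{and}\quad\mathcal X_{t,l}\le1 .
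\]
Every such $t$ is at least $1$. The first inequality follows, for all such $t$ at once, from the induction hypothesis (or $\mathcal X_{t,0}=0$) and \eqref{expo}. For the second, apply Bessel's inequality to each matrix and side, noting that $k\sigma_l^2$ is $49\kappa$ or $49\kappa n$.
\begin{itemize}
\item The two sides of loop $t$ contribute at most $18/49$.
\item The $n$ links with source $t+1$ contribute at most $9/49$.
\item The links with source $t-1$ contribute at most $9/49$ during the first $(t-1)\tau$ visits. For $t=1$ there are no such visits.
\item Each of the at most $\tau$ remaining visits uses at most one link with source $t-1$ and target $t$. Together they contribute at most $2\tau/(49\kappa n)\le2/49$.
\end{itemize}
The total is at most $38/49$, which closes the induction. The output lies in $E_{N,l}$ for the last $l$, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:relay}}
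\begin{proof}
Put $\alpha_t=\ip{s_t}{z_t}$, $\mu_t=\ip e{z_t}$ and $\alpha_{\ell+1}=0$. Then $0\le\alpha_t\le\mu_t\le\rho$. Bounding the two noise terms in \eqref{vi} gives
\begin{equation}\label{vi2}
\big\langle\xi z_t+16(\mu_t-1)e-(\alpha_{t-1}+\alpha_{t+1})s_t,\ y-z_t\big\rangle\ge-3a\rho\dn{y-z_t}.
\end{equation}
Suppose $\rho>8$, and choose $t\ge1$ with $\dn{z_t}=\rho$. Taking $y=0$ gives
\[
\xi\|z_t\|^2+16\mu_t(\mu_t-1)\le2\rho\mu_t+3a\rho^2 .
\]
If $\mu_t=\rho$, then $16(\rho-1)\le(2+3a)\rho$, which is false. If $\|z_t\|=\rho$, then
\[
\rho^2/4\le(2\rho+16)\mu_t-16\mu_t^2\le(\rho+8)^2/16,
\]
so $\rho\le8$, again a contradiction.

Now take $y=s_t/\|s_t\|^2$. We have $\ip ey=\ip{s_t}y=1$, $\dn{y-z_t}\le10$ and $\xi\ip{z_t}{y-z_t}\le\xi\|y\|^2/4\le\frac15$. So \eqref{vi2} yields
\[
(\alpha_{t-1}+\alpha_{t+1})(1-\alpha_t)\le\tfrac15+240a<\tfrac14 .
\]
Thus $\alpha_{t-1}\ge\frac12$ implies $\alpha_t\ge\frac12$.
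\end{proof}

\subsection{Proof of Theorem \ref{thm:qp}}
\begin{proof}
For $z=(z_1,\dots,z_N)$, with $z_0=s_0$ fixed, let
\[
\mathcal E_i(z)=\sum_{t=1}^N\Big(\tfrac14\|z_t\|^2+8(\ip e{z_t}-1)^2-z_t^TB_{i,t-1}z_{t-1}\Big),
\]
and let $\mathcal E$ be the average. For a good chain, $\|\nabla^2\mathcal E_i\|\le63\sqrt n/\kappa$. For $z\ge0$ and $\mu_t=\ip e{z_t}$, we have $z_t^TB_{t-1}z_{t-1}\le\mu_t\mu_{t-1}+a\dn{z_t}\dn{z_{t-1}}$. Hence
\[
\mathcal E(z)\ge-1+\sum_{t=1}^N\big(8(\mu_t-1)^2-2\mu_t^2\big)\ge-4N,\qquad\mathcal E(0)=8N .
\]
Set
\[
L'=\frac{\kappa L}{63\sqrt n},\qquad\beta=\frac\eps{aL'},\qquad N=\Big\lfloor\frac{a^2L'\Delta}{12\eps^2}\Big\rfloor,\qquad f_i(x)=L'\beta^2\mathcal E_i(x/\beta).
\]
For small $c$ we have $N\ge1$, and every good chain gives an instance of the required class. If $x$ is $\eps$-stationary, then $z=x/\beta$ satisfies \eqref{vi} with $\xi=\frac12$. Lemma~\ref{lem:relay} gives $\ip{s_N}{z_N}\ge\frac12>3\sqrt\kappa\|z_N\|$.

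An oracle call takes at most $2N$ link products with one index $i$. For small $c$, the method makes fewer than $N\lfloor\kappa n\rfloor$ visits. Apply Lemma~\ref{lem:hide} with $Q=2N^2nJ$ and the least admissible $m$. The probability that the chain is good and the method succeeds is at most $0.1$. Hence some good chain has success probability at most $0.1/0.99<1/8$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hub}}
\begin{proof}
Write $s=s_t$ and $W=Z_t^\circ+(Z_t^\circ)^T$, so that $P_t=I+ee^T-2ss^T-W$. We take $b\le1/200$.

\emph{Step 1: the minimizer.} For a unit vector $q\ge0$, let $\alpha=\ip sq$ and $\mu=\ip eq$. Then $0\le\alpha\le\mu$, $\alpha^2\le1+a$ and $|q^TWq|\le2a(1+\mu^2)$. Therefore
\[
q^TP_tq\ge(1-\alpha^2)+\tfrac12(\mu^2-\alpha^2)-6a .
\]
The choice $q=s/\|s\|$ has value $O(a)$. It follows that $|\chi_t|\lesssim a$, and that a unit minimizer $\hat s$ satisfies
\begin{equation}\label{ground}
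\ip s{\hat s}=1+O(a),\qquad\ip e{\hat s}=1+O(a).
\end{equation}
Let $P=P_t-\chi_tI$ and $\nu=P\hat s$. Then $q^TPq\ge0$ for all $q\ge0$, and $0\le\hat s\perp\nu\ge0$.

At a coordinate outside $S_t$ where $\hat s$ is positive, $W\hat s$ is at least $\ip e{\hat s}/\sqrt k$. If there were $k$ such coordinates, their normalized indicator $q$ would satisfy $\dn q=1$ and $q^TW\hat s\ge1-O(a)$. This contradicts $|q^TW\hat s|\lesssim a$. So $\hat s$ has at most $3k$ nonzero entries.

\emph{Step 2: deviation from the minimizer.} Write $z=\beta\hat s+r$ with $\beta=\ip sz/\ip s{\hat s}$. Then $\ip sr=0$ and $0\le\beta\lesssim\|z\|$. The vector $r_-$ is supported in the support of $\hat s$, so
\[
\|r\|_1/\sqrt k=\ip er+2\|r_-\|_1/\sqrt k\le|\ip er|+2\sqrt3\|r\| .
\]
Hence $\dn r^2\le13(\|r\|^2+\ip er^2)$, and
\[
r^T(P+DI)r=(1-\chi_t+D)\|r\|^2+\ip er^2-r^TWr\ge\dn r^2/20 .
\]
Let $y=(P+DI)z-F$ and $\phi=\|F\|_*$. We have $\ip yr=-\beta\ip y{\hat s}\le0$ and $\ip\nu r=\ip\nu z\ge0$. Expanding $\ip yr$ gives
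\[
\beta\ip\nu z+\dn r^2/20\le(|D|\beta+\phi)\dn r,
\]
and consequently
\begin{equation}\label{dev}
\dn r\le20(|D|\beta+\phi),\qquad\beta\ip\nu z\le5(|D|\beta+\phi)^2 .
\end{equation}
Statement (i) follows from \eqref{ground} and \eqref{dev}.

\emph{Step 3: statement (ii).} If $D\ge0$, then $\ip yz=0$ gives $D\|z\|^2\le\ip Fz$, which suffices. If $D\le0$, then $\ip y{\hat s}\ge0$ gives $|D|\beta+\ip F{\hat s}\le\ip\nu z+|D|\|r\|$. For $\beta>0$, \eqref{dev} and $|D|\le1/200$ turn this into
\begin{equation}\label{star}
\tfrac12|D|\beta+\ip F{\hat s}\le10\phi^2/\beta+\phi/10 .
\end{equation}
Thus $|D|\beta\lesssim\phi$ when $\beta>\phi$, and this bound is trivial when $\beta\le\phi$. Since $\|z\|\lesssim\beta+\phi$ by \eqref{dev}, statement (ii) follows.

\emph{Step 4: statement (iii).} By scaling, assume $\vartheta=1$, and suppose $D\le0$. Then $\phi\le2$ and $\ip F{\hat s}\ge0.9$. So \eqref{star} gives $\beta\le60$, and \eqref{dev} gives $\dn z\lesssim1$. With $\alpha=\ip sz$ and $\mu=\ip ez$, we may therefore write
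\[
y=z+\mu e-(2\alpha+1)s+y',\qquad\|y'\|_*\lesssim a+b .
\]
From $\ip ys\ge0$ we obtain $\mu-\alpha\ge1-O(a+b)$. Let $z'$ be the restriction of $z$ to the complement of $S_t$, so that $\ip e{z'}=\mu-\alpha$. From $\ip y{z'}=0$ we obtain $\|z'\|^2+\mu(\mu-\alpha)\lesssim a+b$. Since $\mu\ge\mu-\alpha$, these two inequalities are incompatible when $a$ and $b$ are below a numerical constant.
\end{proof}

\subsection{Proof of Lemma \ref{lem:land}}
\begin{proof}
Since $\|e\|^2=1/\kappa$ and $\|B_t\|\le23$, we have $\|H_j\|\le63/\kappa$, $\|T\|\le2\gamma/\kappa$ and $\|C_j\|\le39\gamma/\kappa$. By the choice of $\gamma$,
\begin{equation}\label{small}
\|T\|,\quad\|C_j\|,\quad\|H_j\|\|T\|,\quad\lambda\|H_j\|,\quad\gamma\|B_t\|,\quad K\lambda\quad\text{are all at most }a .
\end{equation}
We have $u_0^TAu_0=\chi-s_0^TP_0s_0=O(a)$, so $\Lambda\ge-O(a)$. Pairing \eqref{eig} with $u$ gives $\Lambda\le u^TAu+\eta\le O(a)$, by \eqref{small} and $h_j^T(P_{jw}-\chi I)h_j\ge-a\lambda\|h_j\|^2$. Put
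\[
d_j=\Lambda-j\lambda,\qquad D_j=d_j+\chi_{jw}-\chi,\qquad o_j=(x_j-Th_j)_+ .
\]
Then $|D_j-d_j|\le a\lambda$ and $|d_j|,|D_j|\lesssim a$. In particular, $|D_j|\le b$.

Let $g_j=(g_j^h,g_j^x)$ be the part of $g$ on hub $j$ and its relays. Let $\iota$ insert a vector into the last relay of a group. Terms involving $x_K,o_K,h_{K+1}$ or $z_{-1}$ are zero. Then \eqref{eig} reads
\begin{align}
0\le x_j&\perp d_jx_j+\lambda H_jx_j-\lambda C_jh_j-\lambda\gamma\,\iota B_{(j+1)w-1}^Th_{j+1}+o_j-g_j^x\ge0,\label{releq}\\
0\le h_j&\perp(P_{jw}-\chi_{jw}I+D_jI)h_j-F_j\ge0,\label{hubeq}
\end{align}
where
\[
F_j=\lambda\gamma B_{jw-1}z_{jw-1}+F_j',\qquad F_j'=\lambda C_j^Tx_j+T^To_j+g_j^h .
\]

\emph{Step 1: the hubs control the relays.} Since $0\le x_j\le o_j+Th_j$, we have $\|x_j\|\le\|o_j\|+\|T\|\|h_j\|$. Since $Th_j\ge0$, the support of $o_j$ lies in that of $x_j$. So $o_j$ is orthogonal to the right-hand vector in \eqref{releq}, and
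\[
\|o_j\|\le(|d_j|+\lambda\|H_j\|)(\|o_j\|+\|T\|\|h_j\|)+a\lambda(\|h_j\|+\|h_{j+1}\|)+\|g_j\| .
\]
The coefficient of $\|o_j\|$ on the right is $O(a)$. Absorbing it and using \eqref{small}, we obtain
\begin{align}
\|o_j\|+\|F_j'\|&\lesssim a|D_j|\|h_j\|+a\lambda(\|h_j\|+\|h_{j+1}\|)+\|g_j\|,\label{Fb}\\
\|x_j\|&\lesssim a(\|h_j\|+\|h_{j+1}\|)+\|g_j\| .\label{xb}
\end{align}
Apply Lemma~\ref{lem:hub}(ii) to \eqref{hubeq} and absorb the term $a|D_j|\|h_j\|$. This gives
\begin{equation}\label{hb}
|D_j|\|h_j\|\lesssim a\lambda(\|h_j\|+\|h_{j+1}\|)+\lambda\gamma\|z_{jw-1}\|+\|g_j\| .
\end{equation}

\emph{Step 2: one hub carries almost all the norm.} Squaring and summing \eqref{xb} and \eqref{hb} gives
\[
\sum_j\|h_j\|^2\ge1-O(a^2),\qquad\sum_jD_j^2\|h_j\|^2\lesssim a^2\lambda^2 .
\]
Hence some index $j$, which we now fix, has $|D_j|\lesssim a\lambda$. The numbers $d_{j'}$ are spaced $\lambda$ apart, so $|D_{j'}|\ge\lambda/2$ for every $j'\ne j$. It follows that $\|h_j\|=1+O(a)$. Since $\|F_j\|\lesssim a$, Lemma~\ref{lem:hub}(i) gives
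\begin{equation}\label{align}
\ip{s_{jw}}{h_j}=1+O(a),\qquad\mu:=\ip e{h_j}=1+O(a).
\end{equation}
If $j=K$, we are done. Suppose $j<K$. Then $-2\lambda\le D_{j+1}<0$, and we will contradict Lemma~\ref{lem:hub}(iii).

\emph{Step 3: the later hubs are small.} Let $t_*=(j+1)w-1$ be the last relay of hub $j$, and let $\Sigma^2=\sum_{j'>j}\|h_{j'}\|^2$. Square and sum \eqref{hb} over $j'>j$. For $j'>j+1$, bound $\|z_{j'w-1}\|\le\|x_{j'-1}\|$ by \eqref{xb}. We get $\lambda\Sigma\lesssim a\lambda\Sigma+\lambda\gamma\|z_{t_*}\|+\eta$, and hence
\begin{equation}\label{tail}
\Sigma\lesssim\gamma(\|z_{t_*}\|+a\omega).
\end{equation}

\emph{Step 4: the signal crosses the relays.} Set $\tilde z_{jw}=h_j/\mu$, and $\tilde z_t=z_t/(\omega\mu)$ for $jw<t\le t_*$. We apply Lemma~\ref{lem:relay} to these vectors, with $\rho$ as defined there. The conditions on the first vector hold by \eqref{align}.

Divide the right-hand vector in \eqref{releq} by $\lambda\omega\mu$. Its part in layer $t$ is then the sum of three terms.
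\begin{itemize}
\item The first is the vector in \eqref{vi}, evaluated at $\tilde z$, with $\xi=\frac12+d_j/\lambda=\frac12+O(a)$.
\item The second is $\lambda^{-1}(\tilde z_t-2e)_+$. Its inner product with $y-\tilde z_t$ is nonpositive for both test vectors, because they satisfy $y\le2e$.
\item The third has norm at most $(\eta+23\lambda\gamma\Sigma)/(\lambda\omega\mu)$. By \eqref{tail} this is $O(a\gamma\rho)$, and so it is at most $a\rho$.
\end{itemize}
By complementarity, the sum has nonnegative inner product with $y-\tilde z_t$ for every $y\ge0$. Thus \eqref{vi} holds. Lemma~\ref{lem:relay} and \eqref{tail} give
\[
\ip{s_{t_*}}{z_{t_*}}\ge\omega/4,\qquad\dn{z_{t_*}}\lesssim\omega,\qquad\Sigma\lesssim\gamma\omega .
\]

\emph{Step 5: the next hub is activated.} Let $\vartheta=\lambda\gamma\ip{s_{t_*}}{z_{t_*}}\ge\lambda\gamma\omega/4$. Then
\[
F_{j+1}-\vartheta s_{(j+1)w}=\lambda\gamma Z_{t_*}z_{t_*}+F_{j+1}' .
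\]
Since the chain is good, $\|Z_{t_*}z_{t_*}\|_*\lesssim a\omega$. By \eqref{Fb} and $|D_{j+1}|\le2\lambda$, we have $\|F'_{j+1}\|\lesssim a\lambda\Sigma+\eta\lesssim a\lambda\gamma\omega$. So the left side has dual norm $O(a\vartheta)$, which is at most $b\vartheta$. Lemma~\ref{lem:hub}(iii) gives $D_{j+1}>0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nf}}
\begin{proof}
\emph{The data.} For a good chain, $\lambda\|B_{i,t}\|\le23\gamma$, and hence $\|A_i\|\lesssim1/\kappa$. Also $\|R\|\le2$. Fix an absolute constant $\theta>0$ such that $\theta(\|A_i\|+\|R\|^2)\le\frac18$ for all good chains, and put
\[
w=\Big\lfloor\frac{(a\gamma^3\theta/5)^2}{n\eps^2}\Big\rfloor .
\]
Then $5\eps/\theta\le\eta$. For small $c$ we also have $w\ge2$ and $\eps\le\frac1{16}$.

For a good chain, $\Gamma_i=\frac14I+\theta(A_i-R^TR)$ has its spectrum in $[\frac18,\frac38]$. A Taylor polynomial $\pi$ of the square root at $\frac14$, of degree $O(\log(1/\eps))$, satisfies $|\pi(x)^2-x|\le\eps$ on this interval. Define
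\[
Y_i=\pi(\Gamma_i),\qquad X_i=\big[\,Y_i,\ -Y_i,\ -\sqrt\theta R^T\,\big].
\]
Then $X_iX_i^T=2Y_i^2+\theta R^TR\preceq I$, so Assumption~\ref{ass} holds. From $y=y_+-(-y)_+$ we get
\[
X_i(X_i^Tu)_+=Y_i^2u+\theta R^TRu-\theta R^T(Ru)_+ .
\]
Averaging over $i$ shows that every unit vector $u$ satisfies
\begin{equation}\label{model}
\big\|M(M^Tu)_+-\tfrac14u-\theta\big(Au-R^T(Ru)_+\big)\big\|\le\eps .
\end{equation}

\emph{Every solution reveals the last layer.} Let $(u,v)$ be an $\eps$-solution for a good chain. Replace it by $(u/\|u\|,\|u\|v)$. This preserves $\Phi$ and at most doubles the residual. Now $\|u\|=1$, and there are $g_u,g_v$ of norm at most $2\eps$ with
\[
0\le u\perp\|v\|^2u-Mv-g_u\ge0,\qquad0\le v\perp v-M^Tu-g_v\ge0 .
\]
The second condition says that $v=(M^Tu+g_v)_+$. Hence $\|v-(M^Tu)_+\|\le2\eps$ and $\|v\|\le2$. Define $\Lambda$ by $\|v\|^2=\frac14+\theta\Lambda$. The first condition and \eqref{model} give \eqref{eig} with $\|g\|\le5\eps/\theta\le\eta$.

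Complementarity for $v$ also gives
\[
\Phi(u,v)-\tfrac12\|M\|_F^2=-\tfrac12\|v\|^2+\ip{g_v}v\ge-\tfrac12\|v\|^2-4\eps .
\]
We have $Ru_0\le0$. By the descent condition in Definition~\ref{def:sol}, and by \eqref{model} paired with $u_0$,
\[
\|v\|^2\ge\|(M^Tu_0)_+\|^2-10\eps\ge\tfrac14+\theta u_0^TAu_0-11\eps .
\]
Thus $\Lambda\ge u_0^TAu_0-3\eta$. Lemma~\ref{lem:land} gives $\ip{s_N}{z_N}\ge\frac12>3\sqrt\kappa\|z_N\|$.

\emph{Counting visits.} The objects $u_0,R,\chi,\theta$ and $\pi$ are deterministic. For every chain, good or not, a product with $X_i$ or $X_i^T$ can be computed exactly from $O(\log(1/\eps))$ products with $A_i$. Each of these takes $O(N)$ products with loops, links of index $i$, and their transposes. So one visit in Definition~\ref{def:method} is simulated by one visit in Lemma~\ref{lem:hide}. For small $c$,
\[
N\lfloor\kappa n\rfloor=\lfloor\sqrt n\rfloor\,w\,\lfloor\kappa n\rfloor>c\sqrt n\,\eps^{-2}.
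\]
The total number $Q$ of products is polynomial in $J/\eps$ and does not depend on $m$. Take the least admissible $m$ in Lemma~\ref{lem:hide}. Then all dimensions are polynomial in $J/\eps$.

By Lemma~\ref{lem:hide}, the probability that the chain is good and the method succeeds is at most $0.1$. By Lemma~\ref{lem:good}, some good chain has success probability at most $0.1/0.99<1/8$. The matching upper bound is Proposition~\ref{prop:up}.
\end{proof}

\end{document}
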